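# Simultaneous Inference for High-Dimensional Confounded Models with Proportionally Many Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test all coefficients of a sparse linear model whose response and predictors share unobserved confounders. With $n$ observations and $p$ predictors, the false discovery guarantee of Sun, Ma and Xia (2024) covers $q\lesssim\sqrt{\log p}$ pervasive confounders and requires a sparse precision matrix for the idiosyncratic errors. We construct statistics for which the same thresholding rule remains valid for $q$ as large as $(1-c)n$, where $c>0$ is any constant. The method does not estimate $q$, and its theory covers weak factors and dense precision matrices. The confounding bias of an individual statistic need not vanish. Instead, we bound the number of false discoveries that this bias can add, and show that the bound has the optimal order over a wide range of factor strengths. When the precision matrix is sparse and the factors are strong, the procedure also attains the sharp detection threshold, in which the effective sample size is $n-q$. A lower bound shows that the usual detection rate is lost when $q/n\to1$.

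## 1 Introduction

Unrecorded batches, laboratories and subpopulations often affect both the predictors and the response in an association study. Their number can grow with the study: batches of a fixed size produce a number of confounders proportional to the sample size. We consider the confounded linear model
$$
Y=X\beta+H\phi+\xi,\qquad X=H\Psi+E. \tag{1}
$$
Only $Y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$ are observed. The matrix $H\in\mathbb R^{n\times q}$ contains the confounders, $\Psi\in\mathbb R^{q\times p}$ contains their loadings, and $E$ and $\xi$ are noise. The aim is to test
$$
\mathcal H_{0,j}:\beta_j=0,\qquad j=1,\dots,p, \tag{2}
$$
while controlling the false discovery proportion (FDP) and its expectation, the false discovery rate (FDR; Benjamini and Hochberg, 1995).

### 1.1 Connections to Existing Works

Without confounders, inference on $\beta_j$ can be based on the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Javanmard and Javadi (2019) obtain FDR control from such statistics using a thresholding rule of the type introduced by Liu (2013).

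For model (1), Chernozhukov et al. (2017) and Ćevid et al. (2020) estimate $\beta$ by shrinking the leading singular values of $X$. Guo et al. (2022) derive confidence intervals for one coefficient. They allow $q$ to grow, but for loadings of strength $\sqrt p$ their conditions require both $q=o(n)$ and $qn\log p=o(p)$. Ouyang et al. (2023) and Fan et al. (2024) adjust for estimated pervasive factors. Shi et al. (2026) use a similar adjustment, with a sparse precision matrix, to test mediation effects. Wang and Shah (2025) allow weaker factors, for bounded $q$ and a single test.

The closest result is Theorem 3 of Sun, Ma and Xia (2024), hereafter SMX. Let $s_0$ be the sparsity of $\beta$, and let $s_\Omega$ be the largest row sparsity of the precision matrix of a row of $E$. SMX remove the top $q$ principal components and then debias. They prove $\mathrm{FDP}\le\alpha+o_{\mathsf P}(1)$ when
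$$
n\lesssim p,\quad q\lesssim\sqrt{\log p},\quad \log^{7+\epsilon}p\lesssim n,\quad qs_0=o\Big(\frac{\sqrt n}{\log^{3/2}p}\Big),\quad q^2s_\Omega=o\Big(\frac{n}{\log^2n\log^3p}\Big). \tag{3}
$$
Their assumptions include
$$
\max_{k,j}|\Psi_{kj}|\lesssim1,\qquad \Lambda\gtrsim\sqrt p,\qquad \|\phi\|^2\lesssim\log p, \tag{4}
$$
where $\Lambda$ is the $q$-th singular value of $\Psi$. They also assume a restricted eigenvalue condition, independence of the node-wise regression errors from their regressors, and that $q$ is known or consistently estimated. We are not aware of a guarantee for (2) with $q$ proportional to $n$.

### 1.2 Challenges of Bias and Dependence

The analyses above make the confounding bias negligible for each tested coefficient. With a dense precision matrix this can be impossible, because a small change in the loadings can exactly imitate a few nonzero coefficients (Theorem 4). We therefore control how many statistics are seriously biased.

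Dependence is a separate difficulty. Even for exactly Gaussian statistics, correlation can push the Benjamini–Hochberg procedure above its nominal level (Lei, 2026; Wei, 2026). SMX identify the correlations through consistent node-wise regressions, which are unavailable without sparsity. We instead impose a suitable correlation structure when constructing the statistics.

### 1.3 Our Contributions

Our main result, Theorem 2, states that for any $q\le(1-c)n$ the rejection set $\widehat S$ satisfies
$$
\mathrm{FDP}\le\alpha+\frac{C\rho^2}{(|\widehat S|\vee1)\log p}+o_{\mathsf P}(1).
$$
Here $\rho$ measures the confounding left after a spectral transformation. It satisfies $\rho^2\asymp n\|\phi\|^2/\Lambda^2$ for every $\Lambda$ when $p\asymp n$, and for $\Lambda^2\gtrsim p/n$ when $E$ is Gaussian. In these regimes, order $\rho^2/\log p$ additional false discoveries are unavoidable for a powerful procedure. The middle term disappears when $\rho^2=o(\log p)$, and it can also be removed under sparsity of the precision matrix.

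Under (4), the resulting conditions compare with (3) as follows (Corollary 1).

| | SMX, Theorem 3 | This paper |
|---|---|---|
| Confounders | $q\lesssim\sqrt{\log p}$ | $q\le(1-c)n$, not estimated |
| Coefficients | $qs_0=o(\sqrt n/\log^{3/2}p)$ | $s_0=o(\sqrt n/\log^{3/2}p)$ |
| Precision matrix | $q^2s_\Omega\log^2n\log^3p=o(n)$ | no sparsity if $p/n\to\infty$; otherwise $(q+\log p)s_\Omega\log^2n=o(n)$ suffices |
| Dimension | $\log^{7+\epsilon}p\lesssim n$ | $\log^6p=o(n)$ |

Our hypotheses follow from those of SMX. We also obtain the sharp constant for power and show that $q$ cannot be allowed to approach $n$ without a loss in rate.

### 1.4 Outline of the Paper

Section 2 describes the model and the algorithm. Section 3 constructs the statistics and gives their properties. Section 4 contains the results on error control, power and optimality. All proofs are in the supplementary material at the end.

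## 2 Model and Algorithm

Write $[p]=\{1,\dots,p\}$ and $\ell=\log p$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a matrix $A$, let $A_j$ be its $j$-th column, $\Lambda_i(A)$ its $i$-th largest singular value, and $|A|_\infty$ its largest absolute entry. The coordinate vectors are $e_j$, and $\preceq$ is the semidefinite order. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. We write $a\lesssim b$ for $a\le Cb$. Throughout, $n\to\infty$ and $n\lesssim p$.

### 2.1 Model Description

In (1), the parameters $\beta,\phi,\Psi$ are deterministic, and $H,E,\xi$ are mutually independent. The rows of $E$ are i.i.d. and centered, with covariance $\Sigma$ and precision matrix $\Omega=(\omega_{jk})=\Sigma^{-1}$. The entries of $\xi$ are i.i.d. and centered, with variance $\sigma^2$. The rows of $H$ may be dependent or deterministic. Let $S_0$ be the support of $\beta$, and suppose $\Lambda=\Lambda_q(\Psi)>0$.

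Let $P$ project onto the row space of $\Psi$, and let $\Pi$ project onto the orthogonal complement of the column space of $H$. Put $m=n-q$. An oracle who knew $H$ and $\Omega$ could debias with the weights
$$
Z^*=\frac{\sqrt n}{m}\,\Pi X\Omega=\frac{\sqrt n}{m}\,\Pi E\Omega. \tag{5}
$$
We identify convex properties of $Z^*$ that can be checked from $X$ alone and search for weights that have them. This avoids estimating $H$, $\Psi$ or $\Omega$.

### 2.2 Outline of the Algorithm

The inputs are the data, a scale $D$, and two constants $K$ and $K_0$. The choice $D=p$ is always admissible (Remark 1). Set $\lambda=K\sqrt{\ell/n}$ and $\lambda_0=K_0\sqrt{\ell/n}$.

**Algorithm 1.**

1. *Decorrelating.* Form the transformation $F$ in (6).
2. *Debiasing.* Compute the Lasso (7), the joint weights (8), and the corrected estimator (9).
3. *Test statistics.* Compute $T_1,\dots,T_p$ by (10).
4. *Simultaneous inference.* Apply Algorithm 2 of Section 4.1.

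## 3 Construction of the Test Statistics

### 3.1 Step 1: Decorrelating

Subtract the smallest eigenvalue from the Gram matrix and write
$$
Q=XX^\top-\lambda_{\min}(XX^\top)I_n=\sum_{i=1}^ng_iu_iu_i^\top,\qquad g_1\ge\dots\ge g_n=0.
$$
Define
$$
F=\sum_{i=1}^nf_iu_iu_i^\top,\qquad f_i=\min\Big\{1,\ \max\Big(\sqrt{\frac n{g_i}},\frac{KD}{g_i}\Big)\Big\},\qquad M=F^{-2}-I_n, \tag{6}
$$
with $f_i=1$ when $g_i=0$. Then $0\prec F\preceq I_n$ and $M\succeq0$.

The matrix $F$ belongs to the class of spectral transformations of Ćevid et al. (2020). Removing a noise floor is familiar from high-dimensional principal component analysis (Yata and Aoshima, 2012). Our choice of $f_i$ makes $FH\Psi$ small while keeping $F^{-1}\Pi$ bounded, and it requires no gap in the spectrum.

### 3.2 Step 2: Debiasing

As in Guo et al. (2022), we compute initial estimators from the transformed data:
$$
\widehat\beta\in\arg\min_b\Big\{\frac{\|F(Y-Xb)\|^2}{2n}+\lambda_0\|b\|_1\Big\},\qquad 
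\widehat\sigma^2=\frac{\|F(Y-X\widehat\beta)\|^2}{\operatorname{tr}(F^2)}. \tag{7}
$$
For each $j$, let
$$
\mathcal Z_j=\{z\in\mathbb R^n:\|X^\top z/\sqrt n-e_j\|_\infty\le\lambda,\ z^\top Mz\le2K^2\},\qquad d_j=\min_{z\in\mathcal Z_j}\|z\|^2 .
$$
Thus $d_j$ is the smallest variance factor available when coordinate $j$ is treated alone. We choose $Z\in\mathbb R^{n\times p}$ and symmetric $\Gamma,A\in\mathbb R^{p\times p}$ jointly by solving
$$
\begin{aligned}
\text{minimize}\quad&\max_{j\in[p]}\big\{\Gamma_{jj}-d_j+Z_j^\top MZ_j/\log n\big\}\\
\text{subject to}\quad&|X^\top Z/\sqrt n-I_p|_\infty\le\lambda,\qquad |Z|_\infty\le\lambda,\\
&Z^\top Z\preceq\Gamma,\qquad Z^\top MZ\preceq K\Gamma,\\
&|\Gamma-A|_\infty\le\lambda,\qquad K^{-1}I_p\preceq A\preceq KI_p .
\end{aligned} \tag{8}
$$
By Schur complements, this is a semidefinite program. We take its minimum-norm solution, and make no rejections if it is infeasible or some $\mathcal Z_j$ is empty. The constraints in the first line follow Javanmard and Montanari (2014). The others control the confounding bias and the dependence. The corrected estimator is
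$$
\overline\beta=\widehat\beta+Z^\top(Y-X\widehat\beta)/\sqrt n. \tag{9}
$$

### 3.3 Step 3: Constructing Test Statistics

Let $\zeta=(\Gamma-Z^\top Z)^{1/2}\zeta_0$, where $\zeta_0\sim N(0,I_p)$ is independent of everything else. Set
$$
T_j=\frac{\sqrt n\,\overline\beta_j/\widehat\sigma+\zeta_j}{\sqrt{\Gamma_{jj}}}. \tag{10}
$$
The added noise makes the conditional covariance of $Z^\top\xi/\sigma+\zeta$ equal to $\Gamma$, which is entrywise close to a well-conditioned matrix. Gaussian noise is used in a related way in the whitening interpretation of knockoffs (Li and Fithian, 2021). Here the target covariance need not be diagonal.

### 3.4 Theoretical Properties

Define
$$
\tau=\min\Big\{\sqrt D,\ \sqrt n+\frac{D}{\sqrt n\,\Lambda}\Big\},\qquad \rho=\frac{\tau\|\phi\|}{\Lambda},\qquad \nu=\max_j\|Pe_j\|. \tag{11}
$$

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[C_E^{-1},C_E]$ for a constant $C_E$. The rows of $E\Sigma^{-1/2}$ and the entries of $\xi$ have bounded sub-Gaussian norms, and $\sigma$ is bounded away from zero.

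**Assumption 2.** For a constant $c_0>0$, we have $1\le q\le(1-c_0)n$ and $\mathbb P\{\Lambda_q(H)\ge c_0\sqrt n\}\to1$.

**Assumption 3.** (a) $n\lesssim D\lesssim p$, and $\|EE^\top-\operatorname{tr}(\Sigma)I_n\|\le CD$ with probability tending to one. (b) $\nu\tau\lesssim\sqrt n$.

**Assumption 4.** $\ell^6=o(n)$ and $s_0+\rho^2=o(\sqrt n/\ell^{3/2})$.

In all results, $K$ is a sufficiently large constant and $K_0$ is sufficiently large given $K$.

**Remark 1.** Assumption 2 holds for i.i.d. centered isotropic sub-Gaussian rows when $q/n$ is below a small constant. For i.i.d. standardized sub-Gaussian entries, it holds for every $q\le(1-c)n$ (Rudelson and Vershynin, 2009).

Assumption 3(a) follows from Assumption 1 when $D=p$. If $E\Sigma^{-1/2}$ has independent entries, it also holds with $D=\sqrt{np}$; see Section A. Whenever
$$
D\lesssim n(1\vee\Lambda), \tag{12}
$$
we have $\tau\asymp\sqrt n$. Assumption 3(b) is then automatic and $\rho^2\asymp n\|\phi\|^2/\Lambda^2$. With $D=\sqrt{np}$, this includes $\Lambda^2\asymp p/q$, the scaling under which the predictors can have bounded variances. Assumption 3(b) also holds under (4), since then $\nu\le\max_j\|\Psi_j\|/\Lambda\lesssim\sqrt{q/p}$ and $\tau\lesssim\sqrt p$.

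The first proposition gives the two properties of $F$ described in Section 3.1.

**Proposition 1.** Under Assumptions 1–4, with probability tending to one,
$$
\Pi M\Pi\preceq C_0\Pi,\qquad \|FH\Psi\|\le C\tau,\qquad \|FH\phi\|\le C\rho,
$$
where $C_0$ does not depend on $K$.

To express the gain from sparsity of $\Omega$, put $w_\Omega=\max_j\|\Omega_j\|_1\le C_E\sqrt{s_\Omega}$ and
$$
\kappa=w_\Omega\sqrt{\frac\ell n}+\frac{\tau}{\sqrt n}\Big(\nu w_\Omega+\frac1\Lambda\Big),\qquad
\vartheta=\kappa\log n+\frac{q\ell}{n}+\frac{D^2}{n^2\Lambda^2},\qquad \bar\rho^2=\rho^2(\vartheta\wedge1).
$$
Neither $\kappa$ nor $\vartheta$ is assumed to be small, and $\bar\rho\le\rho$ always.

**Proposition 2.** Under Assumptions 1–4, with probability tending to one, the sets $\mathcal Z_j$ are nonempty, (8) is feasible, and its solution satisfies:

(a) $\sum_{j\in J}(Z_j^\top H\phi)^2\le C(1+\lambda|J|)\rho^2$ for every $J\subseteq[p]$;

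(b) $\max_j|Z_j^\top H\phi|\le C\bar\rho$;

(c) $\max_j|\Gamma_{jj}-n\omega_{jj}/m|\le C(\kappa+1/\log n)$.

Part (a) says that a large bias cannot be shared by many coordinates. Part (c) says that the oracle variance is attained when $\kappa\to0$, even after the added noise is counted.

**Theorem 1.** Under Assumptions 1–4, $\widehat\sigma/\sigma=1+o_{\mathsf P}(1/\ell)$ and
$$
\frac{\widehat\sigma}{\sigma}T_j=\frac{\sqrt n\,\beta_j}{\sigma\sqrt{\Gamma_{jj}}}+\Delta_j+U_j+\mathrm{Re}_j,\qquad \max_j|\mathrm{Re}_j|=o_{\mathsf P}(\ell^{-1/2}),
$$
where
$$
\Delta_j=\frac{Z_j^\top H\phi}{\sigma\sqrt{\Gamma_{jj}}},\qquad U_j=\frac{Z_j^\top\xi/\sigma+\zeta_j}{\sqrt{\Gamma_{jj}}}.
$$
Given $(H,E)$, the $\Delta_j$ are fixed, and the $U_j$ are centered with covariances $\Gamma_{jk}/\sqrt{\Gamma_{jj}\Gamma_{kk}}$.

### 3.5 Comparisons of the Methods

SMX approximate $E$ entrywise by the projected design, with an error that grows with $q$. Proposition 1 replaces that approximation by operator inequalities that do not deteriorate with $q$. They give a restricted eigenvalue bound for $FX$ directly from the corresponding bound for $\Pi E$.

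SMX and Guo et al. (2022) choose one weight vector at a time, whereas (8) constrains all of them together. Choosing weights to bound the bias from weak factors has a precedent for a single panel coefficient in Armstrong et al. (2022).

Our construction has two costs. The statistics are randomized, and the semidefinite program is much more expensive than node-wise Lasso. The results here are theoretical, and we do not study numerical choices of $K$ and $K_0$.

## 4 Simultaneous Inference

### 4.1 Data-Driven Multiple Testing Procedure

Let $G(t)=\mathbb P\{|N(0,1)|\ge t\}$ for $t\in\mathbb R$. Put $R(t)=\#\{j:|T_j|\ge t\}$ and $t_p=\sqrt{2\ell-2\log\ell}$.

**Algorithm 2.** The inputs are a fixed level $\alpha\in(0,1)$ and an integer $r\ge1$.

1. Compute
$$
\widehat t=\inf\{0\le t\le t_p:\ pG(t)\le\alpha(R(t)\vee1)\},
$$
with $\widehat t=\sqrt{2\ell}$ if the set is empty.
2. Return $\widehat S=\{j:|T_j|\ge\widehat t\}$ if this set has at least $r$ elements, and $\widehat S=\varnothing$ otherwise.

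For $r=1$, this is the rule used by SMX. We write $\mathrm{FDP}=|\widehat S\setminus S_0|/(|\widehat S|\vee1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

### 4.2 Asymptotic FDP and FDR Control

**Theorem 2.** Under Assumptions 1–4, for any $r=r_n\ge1$,
$$
\mathrm{FDP}\le\alpha+\frac{C\rho^2}{(|\widehat S|\vee1)\log p}+o_{\mathsf P}(1). \tag{13}
$$
If in addition either (i) $\bar\rho^2=o(\log p)$ or (ii) $\rho^2=o(r\log p)$, then
$$
\mathrm{FDP}\le\alpha+o_{\mathsf P}(1)\qquad\text{and}\qquad\limsup_{n\to\infty}\mathrm{FDR}\le\alpha. \tag{14}
$$

Even under (i), the bias of an individual statistic is allowed to diverge. Under (ii), some null statistics may look exactly like signals, but they form a vanishing fraction of any reported list.

**Corollary 1.** Suppose Assumptions 1 and 2 and condition (4) hold, with $\log^6p=o(n)$ and $s_0=o(\sqrt n/\log^{3/2}p)$. Take $D=p$. Then (14) holds for every sequence $r\to\infty$. It also holds with $r=1$ if either
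$$
n\|\phi\|^2=o(p\log p)\qquad\text{or}\qquad (q+\log p)\,s_\Omega\log^2n=o(n). \tag{15}
$$

The first condition in (15) is automatic when $p/n\to\infty$. The second follows from (3). Hence (14) holds with $r=1$ throughout the setting of Theorem 3 of SMX.

### 4.3 Power Analysis

For $s_0\ge1$, let $\mathrm{Power}=\mathbb E|\widehat S\cap S_0|/s_0$. Put $\bar\omega_j=n\omega_{jj}/(n-q)$ if $\kappa\to0$, and $\bar\omega_j=K$ otherwise. Define
$$
\mu_*=\min_{j\in S_0}\frac{\sqrt n\,|\beta_j|}{\sigma\sqrt{\bar\omega_j}} .
$$

**Theorem 3.** Suppose Assumptions 1–4 hold and $r\le\lceil s_0/2\rceil$. Fix $\epsilon>0$.

(a) If $\bar\rho^2=o(\log p)$ or $\rho^2=o(s_0\log p)$, and $\mu_*\ge(1+\epsilon)\sqrt{2\log(p/s_0)}$, then $\mathrm{Power}\to1$.

(b) If $\bar\rho^2=o(\log p)$ and $\mu_*\ge(1+\epsilon)\sqrt{2\log(p/s_0)}+\sqrt{2\log s_0}$, then, with probability tending to one, $S_0\subseteq\widehat S$ and $\operatorname{sign}(T_j)=\operatorname{sign}(\beta_j)$ for all $j\in S_0$.

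Under (3) and (4), we have $\kappa\to0$ and $\bar\rho^2=o(\log p)$. In that setting, Theorem 4 of SMX requires $\mu_*\ge(2+\epsilon)\sqrt{2\log p}$. Theorem 3 lowers the leading constant $2$ to at most $1$ for full power, and to at most $\sqrt2$ for finding every signal with its sign.

### 4.4 Optimality

Call a model *Gaussian* if $H$ has i.i.d. $N(0,1)$ entries and $E,\xi$ are Gaussian. Let $1\le q<n$ and $q\le p/2$. Fix loadings with $\Psi\Psi^\top=\Lambda^2I_q$ and $\Lambda\ge1$, whose columns vanish on a set $J$ with $|J|\ge p/2$. When $\Lambda^2\asymp p$, rescaled rows of a discrete cosine matrix give such loadings with bounded entries. The following bounds apply to all procedures, including randomized ones.

**Theorem 4.** (a) Let $0<b\le\Lambda$ and $a>0$. Let $S\subseteq J$ satisfy $1\le|S|\le b^2/(4\Lambda^2a^2)$, and let $\beta^0$ vanish on $S$. There are two Gaussian models with the same law of $(X,Y)$ such that:

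- in the first, $\beta=\beta^0$;
- in the second, $\beta_j\ge a$ on $S$ and $\beta_j=\beta^0_j$ elsewhere.

Both have $\|\phi\|=b$, $\sigma^2\in[1,5/4]$, and eigenvalues of $\Sigma$ in $[1/4,3/2]$. Their loadings have $q$-th singular value at least $\Lambda$ and differ entrywise from $\Psi$ by at most $1/(2\Lambda)$. In particular, when $\beta^0=0$, the FDR of any procedure in the first model is at least its power in the second.

(b) Let $s\to\infty$, $s=o(p)$, and $b\to\infty$, arbitrarily slowly. Let $\mathcal P$ consist of the Gaussian models with loadings $\Psi$, $\Sigma=I_p$, $\sigma=1$, $\|\phi\|\le b$, and between $s/2$ and $2s$ nonzero coefficients, all equal to $a>0$. Suppose that, for a fixed $\epsilon\in(0,1)$,
$$
a^2\le\frac{2(1-\epsilon)\log(p/s)}{n-q+\epsilon n}.
$$
Then $\limsup_n\sup_{\mathcal P}\mathrm{FDR}\le\alpha$ implies $\limsup_n\inf_{\mathcal P}\mathrm{Power}\le\alpha$.

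In part (a), take $a$ to be a constant multiple of $\sqrt{\log p/n}$. A procedure that finds the signals in $S$ in the second model makes order $n\|\phi\|^2/(\Lambda^2\log p)$ false discoveries in the first. Under (12), this matches the additional count in (13).

Thus, under (12) and within the range of Assumption 4, the ratio $\rho^2/(s\log p)$ decides whether $s$ signals of size $C\sqrt{\log p/n}$ can be found with FDR control. If the ratio tends to zero and $C$ is large enough, Algorithm 2 with $r=\lceil s/2\rceil$ succeeds. If it diverges, no procedure succeeds for any fixed $C$. The construction uses a dense $\Omega$. We do not claim that this boundary is optimal outside (12), or over a class restricted to sparse $\Omega$.

Part (b) shows that the constant in Theorem 3(a), including the factor $n-q$, is sharp. Indeed, $\kappa\to0$ for the cosine loadings above when $\Sigma=I_p$ and $q=o(p)$. Part (b) also shows that if $q/n\to1$, no fixed multiple of $\sqrt{\log(p/s)/n}$ is uniformly detectable.

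## Supplementary Material

### A. Preliminary Bounds

We use the following published results.

**(F1)** (Rudelson and Vershynin, 2013.) If $y$ has independent centered coordinates with bounded sub-Gaussian norms and $B$ is fixed, then
$$|y^\top By-\mathbb E y^\top By|\le C(\|B\|_F\sqrt x+\|B\|x)$$
with probability at least $1-2e^{-x}$.

**(F2)** (Vershynin, 2018, Theorem 4.6.1 and Section 7.3.) If an $n\times k$ matrix $B$ has independent centered isotropic rows with bounded sub-Gaussian norms, then
$$\sqrt n-C(\sqrt k+x)\le\Lambda_k(B)\le\|B\|\le\sqrt n+C(\sqrt k+x)$$
with probability at least $1-2e^{-x^2/2}$. For standard Gaussian entries one may take $C=1$.

**(F3)** (A special case of Zaitsev, 1987, Theorem 1.1.) Let $V=\sum_ia_iy_i$, where $a_i\in\mathbb R^k$ are fixed, $k\le2$, and $\|a_i\|\le\gamma$. Suppose the $y_i$ are independent and centered, with unit variances and bounded sub-Gaussian norms. Let $V'$ be centered Gaussian with the same covariance. For every Borel set $B$ and its $\delta$-neighborhood $B^\delta$,
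$$\mathbb P(V\in B)\le\mathbb P(V'\in B^\delta)+Ce^{-c\delta/\gamma},$$
and the same holds with $V,V'$ interchanged. Zaitsev's Bernstein condition holds with parameter $C\gamma$ because $\mathbb E|y_i|^d\le d!\,C^{d-2}/2$ for $d\ge3$.

By (F2), $\|E\|^2\lesssim p$ with probability tending to one, which justifies $D=p$. Now suppose $E\Sigma^{-1/2}$ has independent entries. For a fixed unit vector $z\in\mathbb R^n$, the vector $\Sigma^{-1/2}E^\top z$ has independent standardized sub-Gaussian coordinates. Applying (F1) with $B=\Sigma$ and $x=Cn$ over a $1/4$-net of the unit sphere justifies $D=\sqrt{np}$.

Put $L=H\Psi$ and $\widehat\Sigma=E^\top\Pi E/m$. Let $\mathcal V$ consist of the $e_j$, the $\Omega_j$, and an orthonormal basis of the row space of $\Psi$. Let $\mathcal E$ be the event that
$$
\|EP\|\le C\sqrt n,\qquad\|EE^\top-\operatorname{tr}(\Sigma)I_n\|\le CD,\qquad\Lambda_q(L)\ge c_0\sqrt n\,\Lambda, \tag{16}
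$$
and, for all $x,y\in\mathcal V$,
$$
|x^\top(\widehat\Sigma-\Sigma)y|\le C\sqrt{\ell/n},\qquad\|Ex\|\le C\sqrt n,\qquad\|\Pi Ex\|_\infty\le C\sqrt\ell. \tag{17}
$$

We claim that $\mathbb P(\mathcal E)\to1$. The bounds (16) follow from (F2) and Assumptions 2 and 3. For (17), condition on a full-rank $H$. Then $\Pi$ is a fixed projection of rank $m\asymp n$, and each $Ex$ has independent sub-Gaussian coordinates. Apply (F1) to $E(x\pm y)$ with $B=\Pi$ and to $Ex$ with $B=I_n$. Each coordinate of $\Pi Ex$ also has bounded sub-Gaussian norm. Since $|\mathcal V|\le3p$ and $n\lesssim p$, a union bound gives (17).

In Sections B–F we work on $\mathcal E$, for large $n$. The constants in (16) and (17) do not depend on $K$.

### B. Proof of Proposition 1

Let $W=XP=L+EP$. Since $X(I-P)=E(I-P)$,
$$XX^\top=WW^\top+EE^\top-EPE^\top.$$
The matrix $WW^\top$ is positive semidefinite and has rank at most $q<n$. By (16) and Weyl's inequality, $|\lambda_{\min}(XX^\top)-\operatorname{tr}\Sigma|\le CD$. Hence
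$$
Q=WW^\top+B,\qquad\|B\|\le C_1D. \tag{18}
$$
Take $K\ge C_1\vee1$.

*The bound on $\Pi M\Pi$.* Let $\mathcal I=\{i:g_i>KD\}$. The eigenvalue $f_i^{-2}-1$ of $M$ vanishes outside $\mathcal I$, and it is at most $\min\{g_i/n,\ g_i^2/(KD)^2\}$ on $\mathcal I$.

If $i\in\mathcal I$, Weyl's inequality gives $i\le q$ and $\Lambda_q(W)^2\le g_i+\|B\|\le2g_i$. Since $n\lesssim D\le g_i$,
$$
c_0\sqrt n\,\Lambda\le\Lambda_q(L)\le\Lambda_q(W)+\|EP\|\le C\sqrt{g_i}. \tag{19}
$$
For $N=\sum_{i\in\mathcal I}g_i^{-1/2}u_iu_i^\top$, we also have $\|NW\|^2=\|N(Q-B)N\|\le2$.

Now let $z=\Pi z$ and $a=W^\top z=PE^\top z$. By (18), $g_iu_i^\top z=u_i^\top Wa+u_i^\top Bz$. Therefore
$$
\begin{aligned}
z^\top Mz&\le\frac2n\|NWa\|^2+2\sum_{i\in\mathcal I}\min\Big\{\frac1{ng_i},\frac1{K^2D^2}\Big\}(u_i^\top Bz)^2\\
&\le\frac4n\|PE^\top z\|^2+\min\Big\{2,\frac{CD^2}{n^2\Lambda^2}\Big\}\|z\|^2,
\end{aligned} \tag{20}
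$$
where the last step uses (19). By (16), this is at most $C_0\|z\|^2$, with $C_0$ independent of $K$.

*The bound on $FL$.* Definition (6) gives
$$f_i^2g_i\le n\vee KD,\qquad f_ig_i\le\sqrt{ng_i}+KD.$$
The first inequality and (18) imply $\|FW\|\le C\sqrt D$. Hence $\|FL\|\le\|FW\|+\|EP\|\le C\sqrt D$.

For the other term in $\tau$, take a unit vector $v=Pv$. Choose $y$ with $L^\top y=v$ and $\|y\|\le1/\Lambda_q(L)$. Then $W^\top y=v+PE^\top y$, so
$$
Lv=Wv-Ev=Qy-By-WPE^\top y-Ev.
$$
By (18),
$$\|Q^{1/2}y\|\le\|W^\top y\|+\sqrt{C_1D}\,\|y\|\le1+C\sqrt D\|y\|.$$
The second inequality for $f_i$ gives $\|FQy\|\le\sqrt n\|Q^{1/2}y\|+KD\|y\|$. Also $\|FWPE^\top y\|\le C\sqrt{nD}\|y\|$ and $\|Ev\|\le C\sqrt n$. Since $n\lesssim D$, these bounds yield
$$
\|FLv\|\le C(\sqrt n+D\|y\|)\le C\Big(\sqrt n+\frac D{\sqrt n\Lambda}\Big).
$$
As $L=LP$, we conclude that $\|FL\|\le C\tau$.

Finally, $H\phi=Lv$ for $v=\Psi^\top(\Psi\Psi^\top)^{-1}\phi$, and $\|v\|\le\|\phi\|/\Lambda$. Thus $\|FH\phi\|\le C\rho$. ∎

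### C. Proof of Proposition 2

*Feasibility.* Take $Z^*$ from (5), $\Gamma^*=Z^{*\top}Z^*$ and $A^*=n\Omega/m$. Then
$$
X^\top Z^*/\sqrt n-I_p=(\widehat\Sigma-\Sigma)\Omega,\qquad
\Gamma^*-A^*=\frac nm\,\Omega(\widehat\Sigma-\Sigma)\Omega .
$$
By (17), the entries of these two matrices and of $Z^*$ are $O(\sqrt{\ell/n})$, with constants independent of $K$. Proposition 1 gives $Z^{*\top}MZ^*\preceq C_0\Gamma^*$, and $A^*$ has eigenvalues in $[C_E^{-1},C_E/c_0]$. The triple is therefore feasible for large $K$.

Every feasible triple satisfies $(2K)^{-1}\le\Gamma_{jj}\le2K$. Its columns thus have $Z_j\in\mathcal Z_j$ and $\|Z_j\|\le C$. The feasible set is compact, so a solution exists.

*Part (a).* The constraints give $Z^\top F^{-2}Z\preceq(1+K)\Gamma$ and $\|\Gamma_{J,J}\|\le K+\lambda|J|$. Writing $Z_J$ for the columns indexed by $J$,
$$
\|Z_J^\top H\phi\|^2\le\|F^{-1}Z_J\|^2\,\|FH\phi\|^2\le C(1+\lambda|J|)\rho^2 .
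$$

*Part (c).* Put $\omega_j^*=n\omega_{jj}/m$. Let $z\in\mathcal Z_j$ satisfy $\|z\|\le C$, so that $\|F^{-1}z\|\le C$. We have
$$
z^\top Z_j^*=\frac{\sqrt n}{m}\big\{z^\top X\Omega_j-z^\top L\Omega_j-z^\top(I-\Pi)E\Omega_j\big\}.
$$
The first term in braces is $\sqrt n\{\omega_{jj}+O(\lambda w_\Omega)\}$. The second is at most $C\|FL\|\|P\Omega_j\|\le C\tau\nu w_\Omega$ in absolute value. For the third, $I-\Pi=LL^+$, where $L^+$ is the pseudoinverse. Hence $\|F(I-\Pi)\|\le C\tau/(\sqrt n\Lambda)$, and by (17) this term is $O(\tau/\Lambda)$.

It follows that $z^\top Z_j^*=\omega_j^*+O(\kappa)$. The same holds for $z=Z_j^*$, so
$$
\|z-Z_j^*\|^2=\|z\|^2-\omega_j^*+O(\kappa). \tag{21}
$$
Applying (21) to the minimizer defining $d_j$, and using $d_j\le\|Z_j^*\|^2$, gives $d_j=\omega_j^*+O(\kappa)$.

Let $\chi=\max_jZ_j^{*\top}MZ_j^*$, so that $\chi\le C$. Comparing the solution of (8) with the oracle triple yields, for every $j$,
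$$
(\Gamma_{jj}-d_j)+\frac{Z_j^\top MZ_j}{\log n}\le C\kappa+\frac{\chi}{\log n}. \tag{22}
$$
Both terms on the left are nonnegative, since $\Gamma_{jj}\ge\|Z_j\|^2\ge d_j$. This proves (c).

*Part (b).* By (21) and (22),
$$
\|F^{-1}(Z_j-Z_j^*)\|^2\le\|Z_j-Z_j^*\|^2+2Z_j^\top MZ_j+2\chi\le C(\kappa\log n+\chi).
$$
Next, $PE^\top Z_j^*/\sqrt n=Pe_j+P(\widehat\Sigma-\Sigma)\Omega_j$. By (17), its squared norm is at most $2\nu^2+Cq\ell/n$. Since $\nu^2\le\nu\lesssim\kappa$, inequality (20) gives $\chi\le C\vartheta$.

Because $Z_j^{*\top}H=0$,
$$
|Z_j^\top H\phi|\le\|F^{-1}(Z_j-Z_j^*)\|\,\|FH\phi\|\le C\rho\sqrt\vartheta .
$$
Part (a) with $|J|=1$ gives the alternative bound $C\rho$. ∎

### D. Proof of Theorem 1

Put $h=\widehat\beta-\beta$. Since $\Pi Eh=\Pi F^{-1}FXh$ and $\|\Pi F^{-1}\|^2\le1+C_0$, (17) implies
$$
\|FXh\|^2/n\ge c\,h^\top\widehat\Sigma h\ge c\|h\|^2-C\lambda\|h\|_1^2. \tag{23}
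$$
Assumption 3(b) gives $\|FX_j\|\le\|E_j\|+\|FL\|\nu\le C\sqrt n$. For large $K_0$, a conditional sub-Gaussian bound therefore gives $\|X^\top F^2\xi\|_\infty\le n\lambda_0/2$ with probability tending to one.

On this event, the basic inequality for (7), together with $xy\le x^2+y^2/4$, yields
$$
\frac{\|FXh\|^2}{4n}+\frac{\lambda_0}2\|h\|_1\le\frac{\|FH\phi\|^2}{n}+2\lambda_0\|h_{S_0}\|_1 .
$$
If $\lambda_0\|h_{S_0}\|_1\le\|FH\phi\|^2/n$, the right side is $O(\rho^2/n)$. Otherwise $\|h\|_1\le6\|h_{S_0}\|_1\le6\sqrt{s_0}\|h\|$. Since $s_0\lambda\to0$, (23) then gives $\|h\|\le C\|FXh\|/\sqrt n$, so the right side is at most $C\lambda_0\sqrt{s_0/n}\,\|FXh\|$. In either case,
$$
\|FXh\|^2+n\lambda_0\|h\|_1\le C(s_0\ell+\rho^2)=o(\sqrt{n/\ell}). \tag{24}
$$

By Proposition 1 and the min–max principle, $F^{-2}$ has at least $m$ eigenvalues no larger than $1+C_0$. Hence $\operatorname{tr}(F^2)\ge cn$. By (F1), $\|F\xi\|^2=\sigma^2\operatorname{tr}(F^2)+O_{\mathsf P}(\sqrt n)$. The triangle inequality and (24) give
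$$
|\widehat\sigma-\sigma|=O_{\mathsf P}\Big(\sqrt{\frac{1+s_0\ell+\rho^2}{n}}\Big)=o_{\mathsf P}\big((n\ell)^{-1/4}\big)=o_{\mathsf P}(1/\ell).
$$

Finally,
$$
\sqrt n(\overline\beta-\beta)=Z^\top H\phi+Z^\top\xi+\sqrt n(I_p-Z^\top X/\sqrt n)h .
$$
By (24), the last vector has maximum norm at most $\sqrt n\lambda\|h\|_1=o(\ell^{-1/2})$. The only other contribution to $\mathrm{Re}_j$ is $(\widehat\sigma/\sigma-1)\zeta_j/\sqrt{\Gamma_{jj}}$. It is uniformly $o_{\mathsf P}(\ell^{-1/2})$ because $\|\zeta\|_\infty=O_{\mathsf P}(\sqrt\ell)$. The covariance statement follows from the definition of $\zeta$, since $Z$ and $\Gamma$ are functions of $X$. ∎

### E. Proofs of Theorem 2 and Corollary 1

Condition on $(H,E)\in\mathcal E$. All bounds below are uniform over this event. Steps 2 and 3 adapt the second-moment argument of Liu (2013).

*Step 1: Counting the biased coordinates.* By Proposition 2(a), $\sum_{j\in J}\Delta_j^2\le C_2(1+\lambda|J|)\rho^2$ for all $J$. Put $x_n^2=2C_2\lambda(\rho^2+1)$, which is $o(1/\ell)$ by Assumption 4. Taking $J=\{j:|\Delta_j|\ge x\}$ gives
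$$
\#\{j:|\Delta_j|\ge x\}\le2C_2\rho^2/x^2\qquad(x\ge x_n). \tag{25}
$$
Define
$$
\mathcal B=\{j:|\Delta_j|\ge\sqrt\ell/10\},\qquad\mathcal M=\{j:x_n\le|\Delta_j|<\sqrt\ell/10\}.
$$
Then $|\mathcal B|\le C\rho^2/\ell$ and $|\mathcal M|\le1/\lambda\lesssim\sqrt p$. Neither set depends on $\xi$ or $\zeta_0$.

*Step 2: Tail probabilities.* Apply (F3) with $\gamma=C\lambda$ to the terms in $\xi$, and then add the independent Gaussian terms. For $\delta=C\lambda\ell$ with $C$ large, we obtain
$$
G(t+\delta)-p^{-5}\le\mathbb P(|U_j|\ge t)\le G(t-\delta)+p^{-5} \tag{26}
$$
and
$$
\mathbb P(|U_j|\wedge|U_k|\ge t)\le\mathbb P(|U_j'|\wedge|U_k'|\ge t-\delta)+p^{-5}. \tag{27}
$$
Here $U'$ is centered Gaussian with correlations $\varrho_{jk}=\Gamma_{jk}/\sqrt{\Gamma_{jj}\Gamma_{kk}}$.

The normal hazard rate at $t\ge0$ is at most $t+1$. Thus
$$
G(t-x)\le e^{x(t+1)}G(t)\qquad(t,x\ge0). \tag{28}
$$
Since $\delta\sqrt\ell=O(\ell^2/\sqrt n)=o(1/\ell)$, a shift by $\delta$ changes $G(t)$ by a factor $1+o(1/\ell)$, uniformly over $0\le t\le\sqrt{2\ell}$. On that range, $p^{-5}=o(G(t)^2/\ell)$.

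The last line of (8) gives $|\varrho_{jk}|\le\theta$ for $j\ne k$, with a constant $\theta<1$. By Plackett's (1954) identity, the derivative of $\mathbb P(U'_j\ge t,U'_k\ge t)$ in the correlation $\varrho$ is $e^{-t^2/(1+\varrho)}/(2\pi\sqrt{1-\varrho^2})$. Also $G(t)\ge ce^{-t^2/2}/(1+t)$ for $t\ge0$. Integrating in $\varrho$, we obtain for $t\le\sqrt{2\ell}$
$$
\mathbb P(|U'_j|\wedge|U'_k|\ge t)\le G(t)^2\big\{1+C\ell|\varrho_{jk}|\,p^{2|\varrho_{jk}|/(1+|\varrho_{jk}|)}\big\}. \tag{29}
$$
For $t\le0$ this inequality is trivial.

*Step 3: Uniform bounds on the counts.* Let
$$
N_1(t)=\sum_{j=1}^p\mathbb I(|U_j|\ge t),\qquad N_2(t)=\sum_{j\in\mathcal M}\mathbb I(|U_j|\ge t-\sqrt\ell/5).
$$
Each row of $A$ has norm at most $K$. Hence at most $K^2\ell^6p$ ordered pairs have $|A_{jk}|>\ell^{-3}$. Their relative errors in (29), summed and divided by $p^2$, are $O(\ell^7p^{-(1-\theta)/(1+\theta)})=o(1/\ell)$. Every other pair has $|\varrho_{jk}|\le C(\lambda+\ell^{-3})$, and its relative error is $O(\lambda\ell+\ell^{-2})=o(1/\ell)$.

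Combining these bounds with (26) and (27), and including the diagonal terms, gives
$$
\mathbb E\Big\{\frac{N_1(t)}{pG(t)}-1\Big\}^2\le o(1/\ell)+\frac C{pG(t)}\qquad(0\le t\le\sqrt{2\ell}). \tag{30}
$$
On the same range, (26), (28) and $\sqrt2/4<0.36$ give
$$
\mathbb EN_2(t)\le C\sqrt p\,\{G(t-\sqrt\ell/4)+p^{-5}\}\le Cp^{0.86}G(t). \tag{31}
$$

Fix $\eta\in(0,1)$. Choose a grid $t_p=t^{(0)}>t^{(1)}>\dots>t^{(I)}=0$ with $G(t^{(i)})=1\wedge\{(1+\eta)^iG(t_p)\}$. It has $O(\ell/\eta)$ points. Since $pG(t_p)\asymp\sqrt\ell$, we have $\sum_i1/\{pG(t^{(i)})\}=O(\eta^{-1}\ell^{-1/2})$.

By (30), (31) and Markov's inequality, with probability tending to one, $N_1\le(1+\eta)pG$ and $N_2\le\eta pG$ at every grid point. Monotonicity extends both bounds between grid points at the cost of a factor $1+\eta$. Also $N_1(t)=pG(t)=p$ for $t\le0$. As $\eta$ is arbitrary,
$$
\sup_{t\le t_p}\frac{N_1(t)}{pG(t)}\le1+o_{\mathsf P}(1),\qquad\sup_{0\le t\le t_p}\frac{N_2(t)}{pG(t)}=o_{\mathsf P}(1). \tag{32}
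$$

*Step 4: False discoveries.* Let $V(t)=\#\{j\notin S_0:|T_j|\ge t\}$. By Theorem 1 and Step 1, there is a deterministic $y_n=o(\ell^{-1/2})$ such that, with probability tending to one,
$$
V(t)\le|\mathcal B|+N_1(t-y_n)+N_2(t)\qquad\text{for all }0\le t\le\sqrt{2\ell}.
$$

Suppose the set defining $\widehat t$ is nonempty. Continuity of $G$ and monotonicity of $R$ give $pG(\widehat t)\le\alpha(R(\widehat t)\vee1)$. By (28) and (32),
$$
V(\widehat t)\le|\mathcal B|+\{\alpha+o_{\mathsf P}(1)\}(R(\widehat t)\vee1).
$$
Otherwise $\widehat t=\sqrt{2\ell}$. Since $pG(\sqrt{2\ell})\to0$, (26) and (31) show that $N_1(\sqrt{2\ell}-y_n)+N_2(\sqrt{2\ell})=0$ with probability tending to one. In this case $V(\widehat t)\le|\mathcal B|$.

Returning the empty set gives FDP zero, so (13) follows for every $r$. Under (i), Proposition 2(b) makes $\mathcal B$ empty. Under (ii), a nonempty output has $|\mathcal B|/|\widehat S|\le C\rho^2/(r\ell)\to0$. This proves the FDP statement in (14). The FDR statement follows because $\mathrm{FDP}\le1$. ∎

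*Proof of Corollary 1.* Remark 1 gives Assumption 3. With $D=p$, condition (4) gives
$$\rho^2\lesssim\|\phi\|^2(n/p+1/n)\lesssim\ell.$$
Thus Assumption 4 holds, and so does condition (ii) whenever $r\to\infty$. The first condition in (15) gives $\rho^2=o(\ell)$ directly.

For the second, use $\nu\tau\lesssim\sqrt q$ and $\tau/\Lambda\lesssim1$ to obtain
$$\kappa\lesssim\sqrt{s_\Omega(q+\ell)/n}=o(1/\log n).$$
Therefore
$$
\frac{\bar\rho^2}{\ell}\lesssim\frac np\,\vartheta+\frac1n\lesssim\kappa\log n+\frac{q\ell}{p}+\frac1n\to0,
$$
where we used $q=o(n/\log^2n)$ and $\ell/p\lesssim(\log n)/n$. ∎

### F. Proof of Theorem 3

Put $a=\sqrt{2\log(p/s_0)}$. Since $s_0\lesssim\sqrt p$, we have $a\asymp\sqrt\ell$. Proposition 2(c) and the constraints in (8) give $\Gamma_{jj}\le(1+o(1))\bar\omega_j$ uniformly. Let
$$
S_1=\{j\in S_0:\operatorname{sign}(\beta_j)T_j\ge(1+\epsilon/2)a\}.
$$

In case (a), Proposition 2(b) or (25) shows that only $o(s_0)$ indices have $|\Delta_j|>\epsilon a/8$. Each $U_j$ has variance one, so only $o_{\mathsf P}(s_0)$ indices in $S_0$ have $|U_j|>\epsilon a/8$. Theorem 1 gives $|S_1|/s_0\to1$ in probability.

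In case (b), $\max_j|\Delta_j|=o(a)$. By (26) and a union bound, $\max_{j\in S_0}|U_j|\le\sqrt{2\log s_0}+\epsilon a/8$ with probability tending to one. Hence $\mathbb P(S_1=S_0)\to1$.

It remains to show that $S_1\subseteq\widehat S$ whenever $|S_1|\ge s_0/2$ and $n$ is large. Let $t^*=(1+\epsilon/3)a$. If $t^*\le t_p$, then
$$pG(t^*)\le p(s_0/p)^{(1+\epsilon/3)^2}=o(s_0),\qquad R(t^*)\ge s_0/2,$$
so $\widehat t\le t^*$. If $t^*>t_p$, then $\widehat t\le\sqrt{2\ell}\le t_p+1\le t^*+1$. In both cases $\widehat t\le(1+\epsilon/2)a$. At least $\lceil s_0/2\rceil\ge r$ statistics reach this threshold, so the list is returned and contains $S_1$. ∎

### G. Proof of Theorem 4

*Part (a).* Let $u=\mathbf 1_S/\sqrt{|S|}$ and $v=\Psi^\top e_1/\Lambda$, where $e_1\in\mathbb R^q$. These are orthogonal unit vectors, and $\Psi u=0$. Both models use $\phi=be_1$.

The first model has coefficient vector $\beta^0$ and
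$$
\Psi'=\Psi+\frac{e_1u^\top}{2\Lambda},\qquad
\Sigma'=I_p-\frac{uv^\top+vu^\top}{2}-\frac{uu^\top}{4\Lambda^2},\qquad
\sigma'^2=1+\frac{b^2}{4\Lambda^2}.
$$
The second has loadings $\Psi$, covariance $I_p$, noise variance $1$, and coefficient vector $\beta^0+bu/(2\Lambda)$. Its coefficients on $S$ equal $b/(2\Lambda\sqrt{|S|})\ge a$.

The eigenvalues of $\Sigma'$ lie in $[1/4,3/2]$, and $\Psi'\Psi'^\top=\Lambda^2I_q+e_1e_1^\top/(4\Lambda^2)$. This verifies the stated parameter bounds.

Let $(x,y)$ denote one observation and put $y_0=y-x^\top\beta^0$. Direct calculation gives, in both models,
$$
\operatorname{Cov}(x)=I_p+\Psi^\top\Psi,\qquad
\operatorname{Cov}(x,y_0)=b\Lambda v+\frac{bu}{2\Lambda},\qquad
\operatorname{Var}(y_0)=b^2+1+\frac{b^2}{4\Lambda^2}.
$$
The two centered Gaussian laws therefore coincide. When $\beta^0=0$, the FDR in the first model equals $\mathbb P(\widehat S\ne\varnothing)$, which bounds the power in the second.

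*Part (b).* We use a sparse prior, in the spirit of the sequence-model bounds of Arias-Castro and Chen (2017) and Abraham et al. (2024). For $j\in J$, independently set $\beta_j=a$ with probability $\pi=s/|J|$, and set all remaining coefficients to zero. Independently draw $\phi\sim N(0,(b/q)I_q)$. By Chebyshev's and Markov's inequalities, the resulting model lies in $\mathcal P$ with probability tending to one. Probabilities below include this prior.

Given $(H,X,\beta)$, the response is Gaussian with mean $X\beta$ and covariance $\Xi=I_n+(b/q)HH^\top$. Apply (F2) to the first $q'=q\wedge\lfloor(1-\epsilon/4)n\rfloor$ columns of $H$. With probability tending to one, $HH^\top$ has at least $q'$ eigenvalues exceeding $c_\epsilon n$. Hence, for large $n$,
$$
\operatorname{tr}(\Xi^{-1})\le n-q'+\frac n{1+c_\epsilon b}\le n-q+\frac{\epsilon n}2 .
$$
For $j\in J$, the column $X_j=E_j$ is standard Gaussian and independent of $H$. Thus $I_j=X_j^\top\Xi^{-1}X_j$ has conditional mean $\operatorname{tr}(\Xi^{-1})$ and conditional variance at most $2n$. It follows that $I_j\le n-q+\epsilon n$ with probability tending to one.

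Let $\mathcal L_j$ be the likelihood ratio of $\beta_j=a$ to $\beta_j=0$, given $(H,X,\beta_{-j})$. Under $\beta_j=a$, its logarithm is conditionally $N(a^2I_j/2,\ a^2I_j)$. Put $t=(p/s)^{1-\epsilon/2}$. The condition on $a$ gives $\mathbb P(\mathcal L_j>t\mid\beta_j=a)=o(1)$, uniformly in $j\in J$.

Fix $k>2$. Let $\widehat S'=\widehat S$ if $|\widehat S|\le ks$, and $\widehat S'=\varnothing$ otherwise. Changing measure on $\{\mathcal L_j\le t\}$ gives
$$
\mathbb P(j\in\widehat S',\beta_j=a)\le o(\pi)+\frac{t\pi}{1-\pi}\,\mathbb P(j\in\widehat S',\beta_j=0).
$$
Since $t\pi\to0$, summing over $J$ yields $\mathbb E|\widehat S'\cap S_0|=o(s)$.

For a model in $\mathcal P$, the event $|\widehat S|>ks$ forces $\mathrm{FDP}\ge1-2/k$. The FDR assumption therefore gives
$$\mathbb P(|\widehat S|>ks)\le\frac{\alpha}{1-2/k}+o(1).$$
As $s_0\ge s/2$ on $\mathcal P$, the power averaged over the prior conditioned on $\mathcal P$ is at most $\alpha/(1-2/k)+o(1)$. The infimum over $\mathcal P$ is no larger. Letting $k\to\infty$ completes the proof. ∎

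## References

Abraham, K., Castillo, I., and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Stat.*, 52. arXiv:2109.13601.

Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electron. J. Stat.*, 11:1983–2001.

Armstrong, T. B., Weidner, M., and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B*, 57:289–300.

Ćevid, D., Bühlmann, P., and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.*, 21(232):1–41.

Chernozhukov, V., Hansen, C., and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *Ann. Stat.*, 45:39–76.

Fan, J., Lou, Z., and Yu, M. (2024). Are latent factor regression and sparse regression adequate? *J. Am. Stat. Assoc.*, 119:1076–1088.

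Guo, Z., Ćevid, D., and Bühlmann, P. (2022). Doubly debiased lasso: High-dimensional inference under hidden confounding. *Ann. Stat.*, 50:1320–1347.

Javanmard, A. and Javadi, H. (2019). False discovery rate control via debiased lasso. *Electron. J. Stat.*, 13:1212–1253.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15:2869–2909.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Stat.*, 41:2948–2978.

Ouyang, J., Tan, K. M., and Xu, G. (2023). High-dimensional inference for generalized linear models with hidden confounding. *J. Mach. Learn. Res.*, 24(296):1–61.

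Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360.

Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 62:1707–1739.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18(82):1–9.

Shi, C., Chen, Z., and Wang, C. D. (2026). Factor-adjusted multiple testing for high-dimensional individual mediation effects. arXiv:2602.16497.

Sun, Y., Ma, L., and Xia, Y. (2024). A decorrelating and debiasing approach to simultaneous inference for high-dimensional confounded models. *J. Am. Stat. Assoc.*, 119:2857–2868. Theorem numbers refer to arXiv:2208.08754.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Stat.*, 42:1166–1202.

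Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Y. and Shah, R. D. (2025). Latent confounding in high-dimensional nonlinear models. arXiv:2508.06274.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *J. Multivariate Anal.*, 105:193–215.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields*, 74:535–566.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 76:217–242.
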